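\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the necessity of $\alpha$-covering conditions for posterior convergence under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{SUMMARY}
\end{center}

The martingale approach to posterior asymptotics covers the alternative by convex sets and asks that a power $\alpha<1$ of their prior masses be summable. We prove converses, valid for each individual prior. In a uniformly integrable model that is well specified or convex, the condition characterizes exponential consistency. If likelihood ratios are bounded above, its quantitative form characterizes convergence at a given rate with Gaussian tails. Under arbitrary misspecification with bounded log-likelihood ratios, coverings give the exact exponent that survives reweighting of the prior. We also find the price of dispensing with tests. In bounded well-specified or convex models, an exponent $x$ that tests reach with $n$ observations is reached by coverings, up to constants, with $n^2/x$ observations, and this order is best possible.

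\vspace{0.1in}
\noindent\textit{Some key words}: $\alpha$-covering; Bayesian nonparametrics; Martingale; Misspecification; Necessary and sufficient condition.

\section{INTRODUCTION}

A prior on an infinite-dimensional model is usually chosen for convenience, so one wants to know whether the data can correct it. Given independent observations from $P_0$ and a prior $\Pi$, the posterior is
\[
\Pi^n(A)=\frac{\int_A\prod_{i=1}^np(X_i)\,d\Pi(P)}{\int\prod_{i=1}^np(X_i)\,d\Pi(P)}.
\]
Its natural target is the member $P^*$ of the model nearest to $P_0$ in Kullback--Leibler divergence. Consistency asks that $\Pi^n(A)\to0$ when $A$ is the complement of a neighborhood of $P^*$, and a rate specifies how fast the neighborhood may shrink. Prior mass near $P^*$ controls the denominator. This is not enough even when $P^*=P_0$ (Barron et al., 1999), and the question is what else must be required of the prior.

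One line of work answers in terms of tests (Schwartz, 1965; Ghosal et al., 2000). Barron (1988) showed that exponential consistency amounts to the existence of suitable tests outside a set of exponentially small prior mass. That criterion refers to arbitrary functions of $n$ observations, as does the criterion of Le Cam \& Schwartz (1960). It does not describe the priors that satisfy it.

A second line, begun by Walker (2003, 2004), uses a martingale identity. It leads to a condition that involves only one observation: the alternative should split into sets whose convex hulls are separated from the truth and whose prior masses have summable square roots. Extensions appear in Walker et al. (2007), Xing \& Ranneby (2009) and Kleijn \& Zhao (2019). Ghosal \& van der Vaart (2007) and Choi \& Ramamoorthi (2008) showed that such conditions produce sieves and tests.

For misspecified models, Kleijn \& van der Vaart (2006) built tests from convex coverings. Lian (2007) obtained similar rates by the martingale approach, using $\alpha$-coverings, in which the square root becomes a free power $\alpha$. Later sufficient conditions include those of De Blasi \& Walker (2013), Ramamoorthi et al. (2015) and Mildner (2026). Lian stressed the gap between sufficient and necessary conditions, and suggested that the martingale approach is more general than testing. His comparison, however, concerns only tests that are themselves built from convex coverings. To our knowledge, it has not been determined whether good behavior of a given posterior forces a summable covering to exist.

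We have two aims. The first is to show that it does, so that the $\alpha$-covering condition is necessary as well as sufficient, both for exponential consistency and for rates with Gaussian tails. The freedom in $\alpha$ is essential, since the converse is false for the square root and for every other fixed power. The second aim is to compare coverings with arbitrary tests when the posterior mass decays more slowly. Coverings then lose at most a square in the sample size, and they can lose that much. We give a posterior that converges at rate $n^{-1/4}$ although no covering bound proves it consistent.

The main idea is to use Walker's identity in reverse. If the integrated likelihood of a set is small, one of its predictive densities must be separated from $p^*$ at a time when the posterior on that set has not moved far from the prior. A tangent half-space at this predictive density then carries appreciable prior mass. We remove it and repeat. Exhaustion by half-spaces has a precedent in statistical query complexity (Feldman, 2017); here the half-spaces come from the posterior itself.

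Section 2 contains notation and two lemmas. Consistency is treated in \S 3, rates in \S 4 and the comparison with tests in \S 5. Some remaining questions are discussed in \S 6.

\section{PRELIMINARIES}

Let $X_1,X_2,\ldots$ be independent with law $P_0$, and write $E_0$ for expectation. The model $\mathcal P$ has jointly measurable densities, and $P^*$ minimizes the Kullback--Leibler divergence from $P_0$, with finite minimum. We identify $P$ with $r=p/p^*$ and put
\[
K(r)=-E_0\log r,\qquad R_n=\prod_{i=1}^nr(X_i),\qquad L_n(S)=\int_SR_n\,d\Pi,\qquad I_n=L_n(\mathcal P).
\]
Thus $\Pi^n(S)=L_n(S)/I_n$, and we assume $I_n>0$ almost surely when speaking of the posterior. The prior has the Kullback--Leibler property if $\Pi(K<\eta)>0$ for all $\eta>0$. This implies $\liminf n^{-1}\log I_n\ge0$ almost surely (Ramamoorthi et al., 2015, Proposition 1). All sets are measurable, $\Pi_S$ is $\Pi$ conditioned on $S$, and ``exponentially small'' means $O(e^{-cn})$ for some $c>0$.

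A mixture over $S$ is a function $g=\int r\,d\nu$, where $\nu$ is a probability measure with $\nu(S)=1$. For $0<\alpha\le1$ let
\[
\rho_\alpha(S)=\sup\{E_0g^\alpha: g\mbox{ is a mixture over }S\}.
\]
A covering of $A$ is a countable family $\{A_j\}$ whose union contains $A$ up to a $\Pi$-null set. It is an $\alpha$-covering if $\sup_j\rho_\alpha(A_j)<1$. As in the proof of Theorem 3 of Lian (2007), the sets need not be convex themselves; the separation is imposed on their convex hulls.

Walker's identity is $L_{t+1}(S)=L_t(S)g_t(X_{t+1})$, where $g_t$ is the mixture over $S$ given by the posterior at time $t$ conditioned on $S$. With the subadditivity of $x^\alpha$, it yields the bound on which the martingale approach rests:
\begin{equation}\label{walker}
E_0L_n(A)^\alpha\le\sum_j\Pi(A_j)^\alpha\rho_\alpha(A_j)^n.
\end{equation}

For $0<a\le1/2$, consider the condition
\[
(\mathrm C_a)\qquad E_0r^{2a}\le1\quad\mbox{for all }P\in\mathcal P,
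\]
known as the central condition; see Gr\"unwald \& Mehta (2020). It holds with $a=1/2$ if the model is well specified or convex (Kleijn \& van der Vaart, 2006, Lemma 2.3). It holds $\Pi$-almost everywhere with $a=\alpha/2$ whenever the complement of every neighborhood of $P^*$ has an $\alpha$-covering. Under $(\mathrm C_a)$ we measure the distance to $P^*$ by
\[
d^2(P)=1-E_0r^a\ge\tfrac12E_0(r^a-1)^2,
\]
and set $A(\delta)=\{P:d(P)\ge\delta\}$. For $a=1/2$ and $P^*=P_0$, $d$ is the Hellinger distance.

We use three elementary facts. If $Z\ge0$ and $E_0Z\le1$, H\"older's inequality gives
\begin{equation}\label{holder}
(E_0Z^{1/2})^2\le E_0Z^\alpha\le(E_0Z^{1/2})^{2\min(\alpha,1-\alpha)}.
\end{equation}
Under $(\mathrm C_{1/2})$ we have $E_0I_n\le1$, so the Cauchy--Schwarz inequality gives, for $0<s\le1$,
\begin{equation}\label{post}
\{E_0L_n(A)^{1/2}\}^2\le E_0\Pi^n(A)\le\{E_0L_n(A)^s\,E_0I_n^{-s}\}^{1/2}.
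\end{equation}
Finally, by Jensen's inequality, any set $U$ satisfies
\begin{equation}\label{denom}
E_0I_n^{-s}\le\Pi(U)^{-s}\sup_{P\in U}(E_0r^{-s})^n.
\end{equation}

Our first lemma reduces the construction of a summable covering to finding one large set at a time.

\begin{lemma}\label{greedy}
Let $\mathcal C$ be a family of sets containing the empty set. There are disjoint $A_1,A_2,\ldots\in\mathcal C$, contained in $A$, with the following property. Suppose $b,D>0$ are such that
\begin{equation}\label{heavy}
\mbox{every }S\subset A\mbox{ contains some }H\in\mathcal C\mbox{ with }\Pi(H)\ge\Pi(S)^{1+b}/D.
\end{equation}
Then $\{A_j\}$ is a covering of $A$ and, for $b/(1+b)<\alpha<1$,
\[
\sum_j\Pi(A_j)^\alpha\le\frac{(2D)^{1-\alpha}}{1-(1+b)(1-\alpha)}.
\]
\end{lemma}
\textit{Proof}. Among the members of $\mathcal C$ inside $S_j=A\setminus\bigcup_{i<j}A_i$, choose $A_j$ with at least half the supremal mass. This choice does not involve $b$ or $D$. Put $T_j=\Pi(S_j)$. By (\ref{heavy}), $T_j-T_{j+1}=\Pi(A_j)\ge T_j^{1+b}/(2D)$, so $T_j\to0$. When $T_j>0$,
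\[
\Pi(A_j)^\alpha=(T_j-T_{j+1})\Pi(A_j)^{\alpha-1}\le(2D)^{1-\alpha}\int_{T_{j+1}}^{T_j}t^{-(1+b)(1-\alpha)}\,dt.
\]
Summing over $j$ completes the proof. $\Box$

\medskip
The second lemma reverses (\ref{walker}). Its functions $r$ need not be ratios of probability densities.

\begin{lemma}\label{reverse}
Let $0<a\le1/2$, and let $\nu$ be a probability measure on a jointly measurable family of functions with $0\le r\le B$, $E_0r^{2a}\le1$ and $1-E_0r^a\le\sigma^2$. Suppose that
\[
E_0\Big(\int R_n\,d\nu\Big)^a\le e^{-n\gamma},\qquad 1/n\le\gamma\le\min(1,\sigma^2).
\]
Then there is a set $H$ with
\[
\rho_a(H)\le1-\gamma/8,\qquad\nu(H)\ge n^{-3}e^{-Cn\sigma^2}.
\]
The constant $C$ depends only on $a$, $B$ and $\sigma^2/\gamma$, and only on $B$ when $a=1/2$.
\end{lemma}
\textit{Proof}. We begin with estimates for one observation. On $[0,B]$, both $(r-1)^2$ and $|r^a-1-a(r-1)|$ are bounded by a constant times $(r^a-1)^2$. Since $E_0(r^a-1)^2\le2(1-E_0r^a)\le2\sigma^2$, every member $g$ of the family satisfies
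\begin{equation}\label{moments}
E_0(g-1)^2+|E_0g-1|\le C_1\sigma^2,
\end{equation}
with $C_1$ depending on $a$ and $B$. By convexity, so does every mixture.

Choose $0<\tau\le1/2$ with $4C_1\sigma^2\tau^a\le\gamma/4$. Since $P_0(g<1/2)\le4C_1\sigma^2$, every mixture satisfies
\begin{equation}\label{trunc}
E_0g^a>1-\gamma/4\quad\Longrightarrow\quad E_0(g^a1_{\{g\ge\tau\}})\ge1-\gamma/2.
\end{equation}
When $a=1/2$ we take $\tau=1/64$ instead. In that case $E_0g\le1$, so the left side of (\ref{trunc}) gives $E_0(g^{1/2}-1)^2\le\gamma/2$. Hence $P_0(g<1/4)\le2\gamma$, and (\ref{trunc}) again holds.

The function $r^2g^{a-2}1_{\{g\ge\tau\}}$ is bounded on $[0,B]^2$ and smooth near $(1,1)$. It is therefore at most $1+2(r-1)+(a-2)(g-1)$ plus a constant times $(r-1)^2+(g-1)^2$. By (\ref{moments}), for every member $r$ and mixture $g$,
\begin{equation}\label{growth}
E_0(r^2g^{a-2}1_{\{g\ge\tau\}})\le e^{C_2\sigma^2},
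\end{equation}
where $C_2$ depends only on $a$, $B$ and $\tau$.

Next we select a predictive density. Let $\ell_t=\int R_t\,d\nu$ and, when $\ell_t>0$, let
\[
d\nu_t=(R_t/\ell_t)\,d\nu,\qquad g_t=\int r\,d\nu_t,\qquad\chi_t=\int(R_t/\ell_t)^2\,d\nu.
\]
Put $U_t=\ell_t^a$ if $g_i(X_{i+1})\ge\tau$ for all $i<t$. Otherwise put $U_t=0$ and $U_t\chi_t=0$. On $\{U_t>0\}$, Walker's identity gives
\[
U_{t+1}\chi_{t+1}=U_t\int(R_t/\ell_t)^2\,(r^2g_t^{a-2}1_{\{g_t\ge\tau\}})(X_{t+1})\,d\nu.
\]
Hence $E_0(U_t\chi_t)\le e^{C_2t\sigma^2}$ by (\ref{growth}).

Set $M=4ne^{(C_2+1)n\sigma^2}$. We claim that some $t<n$ and some values of $X_1,\ldots,X_t$ satisfy
\begin{equation}\label{history}
U_t>0,\qquad\chi_t\le M,\qquad\int g_t^a\,dP_0\le1-\gamma/4.
\end{equation}
If not, (\ref{trunc}) shows that, for every $t<n$,
\[
E_0U_{t+1}\ge(1-\gamma/2)E_0(U_t1_{\{\chi_t\le M\}})\ge(1-\gamma/2)E_0U_t-e^{C_2n\sigma^2}/M.
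\]
As $U_0=1$, $1-\gamma/2\ge e^{-3\gamma/4}$ and $n\gamma\ge1$, it follows that
\[
E_0\ell_n^a\ge E_0U_n\ge e^{-3n\gamma/4}-\tfrac14e^{-n\sigma^2}\ge(e^{1/4}-\tfrac14)e^{-n\gamma}>e^{-n\gamma}.
\]
This contradicts the hypothesis and proves the claim.

Fix values satisfying (\ref{history}), so that $g=g_t$ and $\nu_t$ are no longer random. With the convention $0\cdot\infty=0$, define
\[
f(r)=E_0\{(1-a)g^a+arg^{a-1}\},\qquad H=\{r:f(r)\le1-\gamma/8\}.
\]
The functional $f$ is nonnegative and commutes with mixing. By concavity, $E_0h^a\le f(h)$ for every $h\ge0$. Therefore $\rho_a(H)\le1-\gamma/8$.

Also $\int f\,d\nu_t=E_0g^a\le1-\gamma/4$, so Markov's inequality gives $\nu_t(H)\ge\gamma/8$. By the Cauchy--Schwarz inequality,
\[
\nu(H)\ge\frac{\nu_t(H)^2}{\chi_t}\ge\frac{e^{-(C_2+1)n\sigma^2}}{256n^3}.
\]
The factor 256 can be absorbed into the exponent because $n\sigma^2\ge1$. $\Box$

\section{CONSISTENCY}

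\begin{theorem}\label{consistency}
Assume $(\mathrm C_{1/2})$, and let $\{r:P\in A\}$ be uniformly integrable under $P_0$. The following are equivalent.

1) For some $0<\alpha<1$, the set $A$ has an $\alpha$-covering with $\sum_j\Pi(A_j)^\alpha<\infty$.

2) $E_0L_n(A)^{1/2}$ is exponentially small.

3) There are sets $\mathcal P_n\subset A$ and tests $\phi_n$ such that $\Pi(A\setminus\mathcal P_n)$, $E_0\phi_n$ and $\sup_{P\in\mathcal P_n}E_0\{R_n(1-\phi_n)\}$ are exponentially small.

\noindent All three are implied by

4) $E_0\Pi^n(A)$ is exponentially small.

\noindent They are equivalent to 4) if for each $\eta>0$ there is $s>0$ with $\Pi(E_0r^{-s}\le e^{s\eta})>0$.
\end{theorem}
\textit{Proof}. By (\ref{walker}) and (\ref{holder}), 1) implies 2).

Conversely, suppose $E_0L_n(A)^{1/2}\le C_0e^{-2\gamma n}$ for all $n$, where $C_0\ge1$ and $0<\gamma\le1$. Choose $B$ such that $E_0(r-B)_+\le(\gamma/16)^2$ on $A$. Given $S\subset A$ with $\Pi(S)=w>0$, take
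\[
n=\lceil\gamma^{-1}\log(eC_0w^{-1/2})\rceil.
\]
Then $n\gamma\ge1$ and $E_0(\int R_n\,d\Pi_S)^{1/2}\le e^{-n\gamma}$. This inequality persists when $r$ is replaced by $\min(r,B)$.

Apply Lemma \ref{reverse} to the truncated functions, with $a=1/2$, $\sigma=1$ and $\nu=\Pi_S$. We obtain $H\subset S$ with
\[
\Pi(H)\ge we^{-(C+3)n}\ge w^{1+b}/D,
\]
where $b$ and $D$ do not depend on $S$. A mixture over $H$ exceeds the corresponding mixture of truncated functions by a function of mean at most $(\gamma/16)^2$. Therefore
\[
\rho_{1/2}(H)\le1-\gamma/8+\gamma/16=1-\gamma/16.
\]
Apply Lemma \ref{greedy} to the family of all sets satisfying this inequality. It gives a covering with $\sum_j\Pi(A_j)^\alpha<\infty$ for $b/(1+b)<\alpha<1$, and by (\ref{holder}) this is an $\alpha$-covering. Thus 2) implies 1).

The equivalence of 2) and 3) follows the argument of Barron (1988). Put $e_n=E_0L_n(A)^{1/2}$. For $\phi_n=1_{\{L_n(A)>1\}}$, both $E_0\phi_n$ and $E_0\{L_n(A)(1-\phi_n)\}$ are at most $e_n$. Let $\mathcal P_n$ be the subset of $A$ on which $E_0\{R_n(1-\phi_n)\}\le e_n^{1/2}$. Then $\Pi(A\setminus\mathcal P_n)\le e_n^{1/2}$, so 2) implies 3). In the other direction, any test and any $\mathcal P_n$ satisfy
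\[
e_n\le(E_0\phi_n)^{1/2}+\Big[\Pi(A\setminus\mathcal P_n)+\sup_{P\in\mathcal P_n}E_0\{R_n(1-\phi_n)\}\Big]^{1/2}.
\]

Finally, 4) implies 2) by (\ref{post}). Given 2), use the last assumption with $\eta=\gamma$; by Jensen's inequality we may take $s\le1/2$. Then $E_0L_n(A)^s=O(e^{-4s\gamma n})$, while $E_0I_n^{-s}=O(e^{s\gamma n})$ by (\ref{denom}). Now (\ref{post}) gives 4). $\Box$

\medskip
The last assumption of the theorem is just the Kullback--Leibler property if each $r$ has some finite negative moment. In a well-specified model, uniform integrability holds whenever the densities have an integrable envelope. In particular, it holds for every prior in well-specified binary regression with a given covariate distribution.

One might hope for a weaker condition if only consistency, at no particular speed, is wanted. The next result shows that in bounded models no weaker condition on the prior over $A$ can supplement the Kullback--Leibler property. The device of making the prior thin near the target is from Barron et al. (1999).

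\begin{corollary}
Assume $(\mathrm C_{1/2})$ and $B^{-1}\le r\le B$. Let $A=A(\delta)$, with $\delta>0$ and $\Pi(A)>0$. Consider the priors on the convex hull of $\mathcal P$ that have the Kullback--Leibler property and are proportional to $\Pi$ on $A$. The posterior mass of $A$ tends to zero in probability for all of them if and only if 1) of Theorem \ref{consistency} holds.
\end{corollary}
\textit{Proof}. Sufficiency follows from 2) and the lower bound on the denominator.

For necessity, note that changing one observation changes $\log L_n(A)$ by at most $2\log B$. The bounded differences inequality gives
\begin{equation}\label{bd}
P_0\{|\log L_n(A)-E_0\log L_n(A)|\ge n\eta\}\le2e^{-n\eta^2/(2\log^2B)}.
\end{equation}
Since $E_0L_n(A)\le1$, it follows that $\limsup n^{-1}E_0\log L_n(A)<0$ would imply 2). So if 1) fails, $n^{-1}\log L_n(A)\to0$ in probability along a subsequence.

Fix $Q\in A$ and put $Q_t=(1-t)P^*+tQ$. The function $d^2(Q_t)$ is convex, vanishes at zero and is positive for $t>0$, so it is increasing. Take $t_j\downarrow0$ with $d(Q_{t_1})<\delta$, and put $\gamma_j=d^2(Q_{t_j})$. Choose increasing $n_j$ such that $n_j\gamma_j\ge j$ and $L_{n_j}(A)\ge e^{-n_j\gamma_j}$ with probability tending to one.

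To the restriction of $\Pi$ to $A$, add an atom of mass $2^{-j}e^{-2n_{j-1}}$ at each $Q_{t_j}$, with $n_0=0$. After normalization this is a prior of the required kind. Let $G_n$ be the integral of $R_n$ over the added atoms. Applying (\ref{walker}) with one set for the first $j$ atoms and one for the rest gives
\[
E_0G_{n_j}^{1/2}\le e^{-n_j\gamma_j}+e^{-n_j}\le2e^{-n_j\gamma_j}.
\]
Hence $G_{n_j}\le e^{-3n_j\gamma_j/2}$ with probability tending to one. The posterior mass of $A$ therefore tends to one in probability along $n_j$. $\Box$

\medskip
Three examples show that the form of Theorem \ref{consistency} is forced. We use the Taylor bound
\begin{equation}\label{taylor}
(1+u)^\alpha\ge1+\alpha u-2\alpha(1-\alpha)u^2\qquad(|u|\le1/2).
\end{equation}

\textit{Example} 1. The power cannot be fixed in advance. Let $P^*=P_0$ be uniform on $[0,1]$, and let $p_j=1+s_j/2$, where the $s_j$ are the Rademacher functions. Give $p_j$ mass proportional to $j^{-1/\beta}$, with $0<\beta<1$, and let $A=\{P_j\}$. Singletons satisfy 1) for every $\alpha>\beta$. By (\ref{taylor}), a set containing $N$ of the $P_j$ has $\rho_\alpha\ge1-1/(8N)$. The sets of an $\alpha$-covering thus contain boundedly many of them, and $\sum_j\Pi(A_j)^\alpha=\infty$ for $\alpha\le\beta$.

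\medskip
\textit{Example} 2. Condition $(\mathrm C_{1/2})$ cannot be dropped. Append an independent fair sign $z$ to the observation in Example 1. The model consists of $p^*=1+z/2$, the densities $p^*p_j$ with masses proportional to $j^{-1/\beta}$, and $p'=1-uz$, where $1/2<u<1$. Give positive mass to $p^*$ and $p'$, and let $A=\mathcal P\setminus\{P^*\}$.

Using a small power for $p'$ and a power above $\beta$ for the other points shows that $E_0\Pi^n(A)$ is exponentially small. However, $E_0(p'/p^*)^\beta\to(3^\beta+3^{-\beta})/2>1$ as $u\downarrow1/2$. For $u$ near $1/2$ there is therefore no $\alpha$-covering with $\alpha\ge\beta$, and by Example 1 no summable one with $\alpha<\beta$.

\medskip
\textit{Example} 3. Uniform integrability cannot be dropped. For $k\ge2$, put $q=2^{k^2}$ and give $\mathbb F_2^{2k^2}$ its standard symplectic form $\omega$. Let $P^*=P_0$ be the product over $k$ of the uniform laws on the nonzero vectors. A draw from $\Pi_k$ replaces the $k$th factor by the uniform law on $V\setminus\{0\}$, where $V$ is a uniformly chosen maximal subspace on which $\omega$ vanishes. Let $\Pi=\sum_{k\ge2}2^{1-k}\Pi_k$, and let $A$ be the set of its atoms.

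Under every draw from $\Pi_k$, the $k$th coordinates of two observations are orthogonal. Under $P_0$ this has probability less than $1/2$. Hence $E_0(\int R_n\,d\Pi_k)^{1/2}\le2^{-\lfloor n/2\rfloor/2}$, and 2) holds.

Now let $f$ depend only on the $k$th coordinate, with $|f|\le1$ and $P_0f=0$, and set $f(0)=0$. Two draws from $V\setminus\{0\}$ coincide with probability $1/(q-1)$. Otherwise, after averaging over $V$, they are uniform on the $(q^2-1)(q^2/2-2)$ ordered pairs of distinct nonzero orthogonal vectors, on which the symplectic group acts transitively. The matrix $(-1)^{\omega(x,y)}$ has norm $q$, so $\sum_{\omega(x,y)=0}f(x)f(y)\le q^3/2$. It follows that $\int(Pf)^2\,d\Pi_k(P)\le4/q$.

The mean of $\Pi_k$ conditioned on $S$ is thus within total variation distance $\{4/(q\Pi_k(S))\}^{1/2}$ of $P_0$. Since $g^\alpha\ge\min(g,1)$, the bound $\rho_\alpha(S)\le1-\eta$ forces $\Pi_k(S)\le4/(q\eta^2)$. A covering by such sets has $\sum_j\Pi(A_j)^\alpha\ge2^{-k\alpha}(2^{k^2}\eta^2/4)^{1-\alpha}$ for every $k$, so 1) fails.

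\medskip
Despite Example 2, there is a converse under arbitrary misspecification, and it has exact constants. It concerns exponents that survive a moderate change of prior. Call a prior $\Pi'$ a reweighting of $\Pi$ if $d\Pi'/d\Pi\in L^q(\Pi)$ for some $q>1$, and write $L_n'$ for its integrated likelihood ratio. Let $\kappa(S)$ be the infimum of $K(g)$ over mixtures $g$ over $S$.

\begin{theorem}\label{exact}
Assume only that $B^{-1}\le r\le B$ on $A$, with $B>1$, and that $\Pi(A)>0$. Then
\[
\inf_{\Pi'}\ \liminf_{n\to\infty}\Big\{-\frac1n\log L_n'(A)\Big\}=\sup_{\{A_j\}}\ \inf_j\kappa(A_j).
\]
The lower limits are almost surely constant, the infimum on the left is over all reweightings, and the supremum is over coverings with $\sum_j\Pi(A_j)^\alpha<\infty$ for every $\alpha>0$. In particular, the left side is positive if and only if one covering is a summable $\alpha$-covering for all sufficiently small $\alpha$.
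\end{theorem}
\textit{Proof}. By (\ref{bd}) we may replace $\log L_n'(A)$ by its expectation. Call the left side $\gamma_*$. We may take all sets inside $A$. Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{hoeffding}
-\alpha\kappa(S)\le\log\rho_\alpha(S)\le-\alpha\kappa(S)+\tfrac12\alpha^2\log^2B,
\end{equation}
so the last assertion follows from the identity.

Take an admissible covering with $\inf_j\kappa(A_j)=\gamma$. By H\"older's inequality, $\Pi'(A_j)\le C\Pi(A_j)^{1-1/q}$, so all powers of $\Pi'(A_j)$ are summable. From (\ref{walker}) and (\ref{hoeffding}),
\[
\alpha E_0\log L_n'(A)\le O(1)-n\alpha\gamma+\tfrac12n\alpha^2\log^2B.
\]
Letting $n\to\infty$ and then $\alpha\to0$ gives $\gamma_*\ge\gamma$.

For the reverse inequality, fix $\gamma<\gamma'<\gamma_*$ and let $\mathcal C=\{H:\kappa(H)\ge\gamma\}$. By Lemma \ref{greedy}, it suffices to show that for every $b>0$, (\ref{heavy}) holds with some $D$. Suppose this fails for some $b$. There are then sets $S_k\subset A$, of masses $w_k>0$, such that
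\begin{equation}\label{light}
\Pi_{S_k}(H)<w_k^be^{-k}\qquad\mbox{for all }H\in\mathcal C.
\end{equation}
Put $\eta=1-e^{\gamma-\gamma'}$ and
\[
n_k=\left\lfloor\frac{k+b\log(1/w_k)+\log\eta}{2\log B}\right\rfloor,
\]
which tends to infinity.

Suppose that a predictive mixture $g$ for the prior $\Pi_{S_k}$, at a time $t\le n_k$, has $K(g)\ge\gamma'$. By Jensen's inequality, the set $H=\{P\in S_k:E_0(r/g)\le e^{\gamma'-\gamma}\}$ belongs to $\mathcal C$. The posterior mean of $E_0(r/g)$ is one, so $H$ has posterior mass at least $\eta$. The posterior density with respect to $\Pi_{S_k}$ is at most $B^{2t}$. Hence $\Pi_{S_k}(H)\ge\eta B^{-2n_k}\ge w_k^be^{-k}$, contradicting (\ref{light}).

All these predictive mixtures therefore have $K(g)<\gamma'$, and Walker's identity gives $E_0\log\int R_{n_k}\,d\Pi_{S_k}\ge-n_k\gamma'$.

For $0<\theta<1$, let $\Pi'$ be proportional to $\Pi+\sum_kk^{-2}w_k^\theta\Pi_{S_k}$. This is a reweighting, because $w_k^{\theta-1}1_{S_k}$ has norm one in $L^{1/(1-\theta)}(\Pi)$. Keeping only the $k$th term at time $n_k$, we find
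\[
\gamma_*\le\limsup_k\Big\{\gamma'+\frac{\theta\log(1/w_k)+2\log k+O(1)}{n_k}\Big\}\le\gamma'+\frac{2\theta\log B}{b}.
\]
For small $\theta$ this contradicts $\gamma'<\gamma_*$. $\Box$

\section{RATES OF CONVERGENCE}

Let $\epsilon_n\downarrow0$, with $n\epsilon_n^2$ nondecreasing and $n\epsilon_n^2\ge1+\log n$. Under $(\mathrm C_a)$, we say that a prior gives Gaussian tails at rate $\epsilon_n$, with constants $c,M_0>0$, if
\begin{equation}\label{gauss}
E_0L_n\{A(\delta)\}^a\le e^{-cn\delta^2}\qquad\mbox{for all }n\mbox{ and all }\delta\ge M_0\epsilon_n.
\end{equation}
When $a=1/2$, (\ref{post}) shows that this follows, with different constants, from
\begin{equation}\label{gausspost}
E_0\Pi^n(P:d(P)\ge\delta)\le e^{-cn\delta^2}\qquad\mbox{for all }n\mbox{ and all }\delta\ge M_0\epsilon_n.
\end{equation}
By (\ref{post}) and (\ref{denom}), the two are equivalent if $\Pi(E_0r^{-1/2}\le e^{L\epsilon_n^2})\ge e^{-Ln\epsilon_n^2}$ for some $L$. For $r$ bounded away from zero, this is implied by the usual prior mass condition, which is condition 2) in Theorem 1 of Lian (2007).

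The other hypothesis of that theorem, in the form used in its proof, is the following. There are positive constants $c',D,M_0$ such that, for all $n$ and $M\ge M_0$, the set $A(M\epsilon_n)$ has a covering with
\begin{equation}\label{lian}
\rho_\alpha(A_j)\le e^{-c'M^2\epsilon_n^2}\mbox{ for all }j,\qquad\sum_j\Pi(A_j)^\alpha\le e^{Dn\epsilon_n^2}.
\end{equation}
Lian takes $c'=1/4$, which amounts to rescaling $d$.

\begin{theorem}\label{rates}
Assume $(\mathrm C_a)$ and $r\le B$ on $\mathcal P$.

1) If $a=1/2$, then $\Pi$ gives Gaussian tails at rate $\epsilon_n$ if and only if (\ref{lian}) holds for some $0<\alpha<1$.

2) For any $0<a\le1/2$, the following are equivalent.

(i) There is $c>0$ such that, for each $q>1$, all priors with $\|d\Pi'/d\Pi\|_{L^q(\Pi)}\le2$ satisfy (\ref{gauss}) with constants $c$ and $M_0=M_0(q)$.

(ii) There is $c'>0$ such that, for each $0<\alpha\le a$, (\ref{lian}) holds with $\rho_a$ in place of $\rho_\alpha$, and with $D$ and $M_0$ depending on $\alpha$.
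\end{theorem}
The coverings in (ii) are $\alpha$-coverings, since $\rho_\alpha\le\rho_a^{\alpha/a}$.

\medskip
\noindent\textit{Proof}. We first prove sufficiency. For $\delta=M\epsilon_n$ with $M$ large, (\ref{walker}) and (\ref{lian}) give $E_0L_n\{A(\delta)\}^\alpha\le e^{-c'n\delta^2/2}$. In part 1), (\ref{holder}) turns this into (\ref{gauss}).

In part 2), put $\theta=1-1/q$, so that $\Pi'(A_j)\le2\Pi(A_j)^\theta$. Using (ii) with $\alpha=a\theta$ gives
\[
E_0L_n'\{A(\delta)\}^a\le2e^{Dn\epsilon_n^2-c'n\delta^2}\le e^{-c'n\delta^2/2}
\]
once $M$ exceeds a constant depending on $q$.

We prove necessity in both parts together, taking $c\le1\le M_0$ without loss of generality. Put $\theta=1$ in part 1) and $\theta=1-1/q$ in part 2). Fix $n$ and $M_0\epsilon_n\le\delta\le1$. Let $S$ be a subset of the shell $\{\delta\le d<2\delta\}$, with $\Pi(S)=w>0$. For every $m$ with $M_0\epsilon_m\le\delta$,
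\begin{equation}\label{conditional}
E_0\Big(\int R_m\,d\Pi_S\Big)^a\le w^{-a\theta}e^{-cm\delta^2}.
\end{equation}
In part 1) this is immediate from (\ref{gauss}). In part 2), apply (\ref{gauss}) to $(1-w^\theta)\Pi+w^\theta\Pi_S$, whose density has $L^q(\Pi)$ norm at most two.

Let $m_0$ be the least such $m$. Then $m_0\le n$, and minimality together with the monotonicity of $m\epsilon_m^2$ gives $(m_0-1)\delta^2\le M_0^2n\epsilon_n^2$. Take
\[
\gamma=c\delta^2/2,\qquad m=m_0+\lceil\gamma^{-1}\{1+\theta\log(1/w)\}\rceil.
\]
Then $m\gamma\ge1$, the right side of (\ref{conditional}) is at most $e^{-m\gamma}$, and
\[
m\delta^2\le M_0^2n\epsilon_n^2+2+(2/c)\{1+\theta\log(1/w)\}.
\]
Apply Lemma \ref{reverse} at sample size $m$, with $\sigma=2\delta$. Its constant $C$ depends only on $a$, $B$ and $c$. We obtain $H\subset S$ with $\rho_a(H)\le e^{-c\delta^2/16}$ and
\[
\Pi(H)\ge wm^{-3}e^{-4Cm\delta^2}\ge w\delta^6e^{-(4C+3)m\delta^2}\ge w^{1+b}e^{-D_1n\epsilon_n^2}.
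\]
Here $b=2(4C+3)\theta/c$, the constant $D_1$ does not depend on $n$, $\delta$ or $S$, and we used $\delta^{-2}\le n\le e^{n\epsilon_n^2}$.

For $b/(1+b)<\alpha<1$, Lemma \ref{greedy} now covers the shell by such sets, with $\sum_j\Pi(A_j)^\alpha\le e^{D_2n\epsilon_n^2}$. For $M\ge M_0$, the set $A(M\epsilon_n)$ is the union of the shells with $\delta=2^iM\epsilon_n\le1$, $i\ge0$, and there are at most $n\le e^{n\epsilon_n^2}$ of them. It therefore has a covering with
\[
\rho_a(A_j)\le e^{-cM^2\epsilon_n^2/16},\qquad\sum_j\Pi(A_j)^\alpha\le e^{(D_2+1)n\epsilon_n^2}.
\]
In part 1), fix any such $\alpha$ and use (\ref{holder}) to pass from $\rho_{1/2}$ to $\rho_\alpha$. In part 2), given $\alpha$, choose $q$ so close to one that $b<\alpha$. $\Box$

\section{COMPARISON WITH TESTS}

The preceding converses concern sets at distance $\delta$ whose integrated likelihood decays with an exponent of order $n\delta^2$. Convergence at rate $\epsilon_n$ needs only an exponent of order $n\epsilon_n^2$, which is much smaller for distant sets. We now determine what coverings can achieve in that case.

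As in the proof of Theorem \ref{consistency}, a test of $P_0$ against $A$ with both errors at most $e^{-y}$ gives $E_0L_n(A)^{1/2}\le2e^{-y/2}$. The next theorem therefore applies to any test, however it was constructed. Its lower bound allows the power to vary with the set, as in Kleijn \& van der Vaart (2006).

\begin{theorem}\label{square}
1) Assume $(\mathrm C_{1/2})$ and $r\le B$. If $E_0L_n(A)^{1/2}\le e^{-x}$, where $2\le x\le n$, then $A$ has a finite covering with
\[
\sum_j\Pi(A_j)^{1/2}\rho_{1/2}(A_j)^m\le2e^{-x/2}\qquad\mbox{for all }m\ge Cn^2/x,
\]
where $C$ depends only on $B$.

2) There is an absolute constant $c>0$ such that, whenever $2\le x\le cn$, some well-specified model with $1/2\le r\le3/2$ has a prior and a set $A$ with $E_0L_n(A)^{1/2}\le e^{-x}$, but
\[
\sum_j\Pi(A_j)^{\alpha_j}\rho_{\alpha_j}(A_j)^m\ge1\qquad\mbox{for all }m\le cn^2/x,
\]
for every covering and all $0<\alpha_j\le1$.
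\end{theorem}
\textit{Proof}. If $S\subset A$ and $\Pi(S)>e^{-x}$, then $E_0(\int R_n\,d\Pi_S)^{1/2}\le e^{-x/2}$. Lemma \ref{reverse}, with $a=1/2$, $\sigma=1$ and $\gamma=x/(2n)$, gives $H\subset S$ with $\rho_{1/2}(H)\le e^{-x/(16n)}$ and $\Pi_S(H)\ge e^{-C_1n}$. Here $C_1$ depends only on $B$.

Remove such sets successively. After at most $N=\lceil xe^{C_1n}\rceil$ steps, the remainder has mass at most $e^{-x}$. Take it as the last set; it has $\rho_{1/2}\le1$. The sum in 1) is then at most $e^{-x/2}+Ne^{-mx/(16n)}$, which proves the first part.

For 2) we use the perturbations familiar from Barron et al. (1999) and Paninski (2008). Let $P^*=P_0$ be uniform on $[0,1]$, and divide this interval into $k$ equal parts. For $v\in\{-1,1\}^k$, let $p_v$ equal $1+v_i/2$ on the left half of the $i$th part and $1-v_i/2$ on its right half. Let $\Pi_k$ be uniform on these densities.

Diakonikolas et al. (2018) prove that the uniform law on $N$ points can be tested against all laws at total variation distance at least $1/4$, with both errors at most $e^{-y}$, from $C_0\{(Ny)^{1/2}+y\}$ observations. Here $y\ge1$ and $C_0$ is absolute. Taking $N=2k$, we obtain absolute constants $C_2,c_2>0$ such that, for all $n$ and $k$,
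\begin{equation}\label{test}
E_0\Big(\int R_n\,d\Pi_k\Big)^{1/2}\le C_2\exp\{-c_2\min(n^2/k,n)\}.
\end{equation}

Now let $\Pi_k(S)=w>0$, and let $\bar v$ be the conditional mean of $v$ on $S$. By Jensen's inequality,
\[
we^{\|\bar v\|^2}\le\int e^{\langle\bar v,v\rangle}\,d\Pi_k\le e^{\|\bar v\|^2/2},
\]
so $\|\bar v\|^2\le2\log(1/w)$. Applying (\ref{taylor}) to the corresponding mixture gives
\[
\rho_\alpha(S)\ge1-\frac{\alpha(1-\alpha)\|\bar v\|^2}{2k}\ge e^{-\alpha(1-\alpha)\|\bar v\|^2/k}\ge w^{2\alpha(1-\alpha)/k}.
\]
Since $\alpha+\alpha(1-\alpha)\le1$, it follows that
\begin{equation}\label{useless}
\Pi_k(S)^\alpha\rho_\alpha(S)^m\ge\Pi_k(S)\qquad(m\le k/2).
\end{equation}

Take $k=\lceil2cn^2/x\rceil$ and $\Pi=\Pi_k$, and let $A$ be its support. Then $\min(n^2/k,n)\ge x/(3c)$, so (\ref{test}) is at most $e^{-x}$ if $c$ is small. Summing (\ref{useless}) over the covering proves the remaining assertion. $\Box$

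\medskip
The gap can occur for a single fixed prior. The martingale approach finds a lower bound $i_n$ for the denominator, and bounds $E_0\{\Pi^n(A)1_{\{I_n\ge i_n\}}\}$ by
\begin{equation}\label{method}
\sum_j\{\Pi(A_j)/i_n\}^{\alpha_j}\rho_{\alpha_j}(A_j)^n.
\end{equation}
This form allows a sieve, whose complement is simply one of the sets.

\begin{theorem}\label{separation}
There is a prior on densities between $1/2$ and $3/2$ whose posterior converges to the uniform law $P_0$ at Hellinger rate $n^{-1/4}$, and a set $A$ at positive Hellinger distance from $P_0$, with the following property. If $i_n>0$ and $P_0(I_n\ge i_n)\ge1/2$, then for all large $n$ the sum (\ref{method}) is at least one, for every covering of $A$ and all $0<\alpha_j\le1$.
\end{theorem}
\textit{Proof}. For $0<t<1/2$, let $q_t$ equal $1+t$ on $[0,1/2]$ and $1-t$ elsewhere. Let $\Pi_0$ be the prior on this segment with $\Pi_0(t\le u)=\exp(4-u^{-2})$. With $\Pi_k$ as in the preceding proof, put
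\[
\Pi=\tfrac12\Pi_0+\sum_{k\ge1}w_k\Pi_k,\qquad w_k\propto\exp(-k^{2/5}),\qquad\sum_{k\ge1}w_k=\tfrac12.
\]
Let $A$ be the union of the supports of the $\Pi_k$, $k\ge1$. All its members are at the same positive Hellinger distance from $P_0$. Since $\max(k^{2/5},n^2/k)\ge n^{4/7}$, (\ref{test}) gives
\[
E_0L_n(A)^{1/2}\le C_2\sum_kw_k^{1/2}e^{-c_2\min(n^2/k,n)}\le Ce^{-cn^{4/7}}.
\]

Put $\epsilon_n=n^{-1/4}$. We have $E_0q_t^{-1}=(1-t^2)^{-1}\le e^{2t^2}$. So (\ref{denom}), with $s=1$ and $U=\{t\le\epsilon_n\}$, shows that $I_n\ge e^{-4\sqrt n}$ with probability tending to one. The segment $\{t\ge M\epsilon_n\}$ is convex and has $\rho_{1/2}\le e^{-M^2\epsilon_n^2/8}$. For large $M$, its posterior mass and that of $A$ therefore tend to zero in probability. This proves the rate.

The same bounds with $M=1$, together with $\Pi_0(t\le\epsilon_n)=e^{4-\sqrt n}$, give $E_0I_n^{1/2}\le Ce^{-c\sqrt n}$. Consequently $i_n\le4C^2e^{-2c\sqrt n}\le w_{2n}$ for large $n$. Then $\Pi(A_j)/i_n\ge\Pi_{2n}(A_j)$, and (\ref{useless}), with $k=2n$ and $m=n$, shows that (\ref{method}) is at least $\sum_j\Pi_{2n}(A_j)\ge1$. $\Box$

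\section{DISCUSSION}

For well-specified or convex models with likelihood ratios bounded above, these results settle the comparison proposed by Lian (2007). Coverings cannot outperform tests and sieves, since a covering bound produces both by Barron's argument. For exponential consistency, and for rates with Gaussian tails, they lose only constants. In general the loss is the one in Theorem \ref{square}, and Theorem \ref{separation} shows that it can be decisive.

Lian also asked whether anything is gained by letting $\alpha$ vary with the set. Under $(\mathrm C_{1/2})$, (\ref{holder}) shows that the gain in separation over $\alpha=1/2$ is at most a factor of two. Without that condition, Example 2 shows that varying powers can give a summable covering when no single power does.

Our converses have limits. Without $(\mathrm C_{1/2})$ they characterize behavior that is stable under reweighting, and we have no criterion for one prior in isolation. We also do not know the sharp analogue of Theorem \ref{square} in that setting. Finally, Example 3 shows that without uniform integrability a criterion must go beyond fixed $\alpha$-coverings. Since Walker's identity is conditional on the past, coverings that depend on earlier observations are a natural candidate.

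\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois.
\item Barron, A., Schervish, M. J. \& Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \textit{Ann. Statist.} \textbf{27}, 536--61.
\item Choi, T. \& Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. \textit{IMS Collections} \textbf{3}, 170--86.
\item De Blasi, P. \& Walker, S. G. (2013). Bayesian asymptotics with misspecified models. \textit{Statist. Sinica} \textbf{23}, 169--87.
\item Diakonikolas, I., Gouleakis, T., Peebles, J. \& Price, E. (2018). Sample-optimal identity testing with high probability. In \textit{Proc. 45th Int. Colloq. Automata, Languages, and Programming}.
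\item Feldman, V. (2017). A general characterization of the statistical query complexity. In \textit{Proc. 30th Conf. Learning Theory}.
\item Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \textit{Ann. Statist.} \textbf{28}, 500--31.
\item Ghosal, S. \& van der Vaart, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. \textit{Ann. Statist.} \textbf{35}, 697--723.
\item Gr\"unwald, P. D. \& Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \textit{J. Mach. Learn. Res.} \textbf{21}(56), 1--80.
\item Kleijn, B. J. K. \& van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \textit{Ann. Statist.} \textbf{34}, 837--77.
\item Kleijn, B. J. K. \& Zhao, Y. Y. (2019). Criteria for posterior consistency and convergence at a rate. \textit{Electron. J. Statist.} \textbf{13}, 4709--42.
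\item Le Cam, L. \& Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \textit{Ann. Math. Statist.} \textbf{31}, 140--50.
\item Lian, H. (2007). On rates of convergence for posterior distributions under misspecification. arXiv:math/0702126.
\item Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.
\item Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \textit{IEEE Trans. Inform. Theory} \textbf{54}, 4750--5.
\item Ramamoorthi, R. V., Sriram, K. \& Martin, R. (2015). On posterior concentration in misspecified models. \textit{Bayesian Anal.} \textbf{10}, 759--89.
\item Schwartz, L. (1965). On Bayes procedures. \textit{Z. Wahr. verw. Geb.} \textbf{4}, 10--26.
\item Walker, S. G. (2003). On sufficient conditions for Bayesian consistency. \textit{Biometrika} \textbf{90}, 482--8.
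\item Walker, S. G. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} \textbf{32}, 2028--43.
\item Walker, S. G., Lijoi, A. \& Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \textit{Ann. Statist.} \textbf{35}, 738--46.
\item Xing, Y. \& Ranneby, B. (2009). Sufficient conditions for Bayesian consistency. \textit{J. Statist. Plann. Inference} \textbf{139}, 2479--89.
\end{list}}

\end{document}
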